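# Stable error bounds for generalized mixed vector equilibrium problems without strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen, Xu and Dong bounded the distance to the solution set of the generalized mixed vector equilibrium problem (GMVE) by the square root of a regularized gap function. They assumed strong monotonicity and a common solution of the component problems. These assumptions force uniqueness, and they asked for a bound that allows several solutions. We consider component bifunctions that are convex in the second variable, upper semicontinuous in the first, and monotone up to a quadratic term. We prove a global error bound whenever the components are *jointly expansive*, a condition that requires neither monotonicity nor a common solution. The bound holds for every regularization parameter and uniformly under linear perturbations of the components, and its constant is optimal in this class. For monotone components, joint expansiveness is also necessary for such a uniform bound. For smooth, possibly nonmonotone components on a polyhedron, it is necessary except when the feasible set is an affine subspace of dimension 1, 2, 4 or 8 and the number of components exceeds that dimension. These exceptions do occur.

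**Keywords:** error bound; scalar gap function; generalized mixed vector equilibrium; linear perturbation

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] treats optimization, complementarity and variational inequalities in one format. Its vector version also covers multiobjective optimization and the vector variational inequalities of Giannessi [2]. The solution set of a vector problem is usually a continuum, so an approximate solution has to be judged by its distance to a set.

Regularized gap functions estimate this distance. They were developed for scalar variational inequalities in [3–5], and error bounds for vector problems were given by Charitha and Dutta [6], Sun and Chai [7], Li [8], and Khan and Chen [9]. Zhang, Chen, Xu and Dong [10, Theorem 3.2] proved for (GMVE) that

$$d(x,S_{GMVE})\le \sqrt{\frac{\vartheta_\alpha(x)}{\kappa-\alpha(\gamma-\beta)}} .$$

They assumed that all the operators are strongly monotone with modulus $\kappa$, that the component problems have a common solution, and that $\alpha(\gamma-\beta)<\kappa$. They noted that $S_{GMVE}$ is then a singleton and asked for a bound without this restriction.

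In multiobjective optimization, Dutta, Kesarwani and Gupta [11] and Tanabe, Fukuda and Yamashita [12] obtained error bounds under strong convexity. The argument in [12] needs no common minimizer, and we borrow its minimax representation of the gap function. Han [13] characterized error bounds for linear objectives. Bianchi et al. [14] studied the Lipschitz behavior of weakly efficient sets when all objectives receive the same linear perturbation, again with strong convexity as a sufficient condition.

In this paper we replace strong monotonicity by a weaker condition and determine when that condition is necessary. We call an error bound *stable* if one constant works for all linear perturbations of the individual components. Our standing assumptions are convexity in the second variable, upper semicontinuity in the first, and monotonicity up to a quadratic term. Under them we prove the following.

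1. Joint expansiveness (Definition 2.2) gives a stable error bound for every $\alpha>0$, with an explicit constant that is optimal in this class (Theorem 3.2).
2. For monotone components, which may be nonsmooth, on any closed convex set, a stable error bound holds if and only if the components are jointly expansive (Theorem 3.3).
3. For smooth components on a polyhedron the same equivalence holds without monotonicity, unless the feasible set is an affine subspace of dimension $k\in\{1,2,4,8\}$ and there are more than $k$ components. We also give the exact condition in these cases (Theorem 3.4).

Upper semicontinuity is not assumed in [10]. It provides the existence of solutions, which is a hypothesis there.

For a single component, items 2 and 3 are global forms of known facts. Metric regularity implies single-valuedness of the inverse for monotone maps [15, Section 3G] and for smooth variational inequalities on polyhedra [16]. With several components the solution map is genuinely set-valued, and the exceptional dimensions have no scalar counterpart.

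Section 2 contains the notation and auxiliary results. Section 3 contains the error bounds, their converses, and applications to vector variational inequalities.

## 2 Mathematical preliminaries

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with normal cone $N_K$. For $i=1,\dots,m$, let $A_i:\mathbb R^n\to\mathbb R^n$, $F_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R$ be given, and put

$$f_i(x,y):=F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x).$$

Problem (GMVE) asks for $x\in K$ such that

$$(f_1(x,y),\dots,f_m(x,y))\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K. \tag{1}$$

Its solution set is $S_{GMVE}$. If all $F_i$ vanish, the problem is a generalized vector variational inequality (GVVI). If all $g_i$ vanish too, it is a vector variational inequality (VVI).

We assume the following for every $i$.

- **(H1)** For $x\in K$, the function $f_i(x,\cdot)$ is convex on $\mathbb R^n$ and $f_i(x,x)=0$.
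- **(H2)** For $y\in K$, the function $f_i(\cdot,y)$ is upper semicontinuous on $K$.
- **(H3)** $f_i(x,y)+f_i(y,x)\le-\kappa\|x-y\|^2$ for all $x,y\in K$, where $\kappa\in\mathbb R$ does not depend on $i$.

The number $\kappa$ may be zero or negative. The components are *monotone* if (H3) holds with $\kappa=0$. For (GVVI) with Lipschitz operators, (H3) always holds with some $\kappa$.

Fix a function $\varphi$ such that

$$\beta\|x-y\|^2\le\varphi(x,y)\le(\gamma-\beta)\|x-y\|^2,\qquad \gamma\ge2\beta>0 .$$

For $\alpha>0$, the function studied in [10] is

$$\vartheta_\alpha(x):=\sup_{y\in K}\Big\{\min_{1\le i\le m}\big(-f_i(x,y)\big)-\alpha\varphi(x,y)\Big\},\qquad x\in K. \tag{2}$$

Throughout, $a:=\alpha(\gamma-\beta)$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Delta$ and a family $(z_i)$ of vectors, functions or sets, write $z_\lambda:=\sum_i\lambda_iz_i$. Define

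$$T_i(x):=\partial f_i(x,\cdot)(x)+N_K(x),\qquad x\in K .$$

The subdifferential sum rule gives

$$u\in T_\lambda(x)\iff f_\lambda(x,y)\ge\langle u,y-x\rangle\quad\forall y\in K. \tag{3}$$

Together with (H3), this yields

$$\langle u-u',x-x'\rangle\ge\kappa\|x-x'\|^2\qquad\text{for }u\in T_\lambda(x),\ u'\in T_\lambda(x'). \tag{4}$$

A *tilt* is a tuple $p=(p_1,\dots,p_m)$ of vectors in $\mathbb R^n$. The tilted problem has $A_i-p_i$ in place of $A_i$, and it still satisfies (H1)–(H3). We denote its solution set by $S(p)$ and its function (2) by $\vartheta^p_\alpha$. Thus $S(0)=S_{GMVE}$. Its *residual* is

$$r^p(x):=\min\{\|u-p_\lambda\|:\lambda\in\Delta,\ u\in T_\lambda(x)\}.$$

The minimum exists because the vectors $u-p_\lambda$ form the sum of a compact set and the closed cone $N_K(x)$. We use the convention $d(x,\emptyset)=+\infty$.

**Definition 2.1** A function on $K$ is a *gap function* of a problem if it is nonnegative and vanishes exactly at the solutions.

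**Definition 2.2** The map $T_\lambda$ is *expansive with modulus* $\sigma>0$ if

$$\|u-u'\|\ge\sigma\|x-x'\|\qquad\text{whenever }u\in T_\lambda(x),\ u'\in T_\lambda(x').$$

The components are *jointly expansive with modulus* $\sigma$ if this holds for every $\lambda\in\Delta$. We call $T_\lambda$ *injective* if $T_\lambda(x)\cap T_\lambda(x')=\emptyset$ for $x\ne x'$.

By separation, joint expansiveness has a form without weights. For all $x\ne x'$ and all choices $u_i\in T_i(x)$, $u_i'\in T_i(x')$, there must be a unit vector $e$ with

$$\langle u_i-u_i',e\rangle\ge\sigma\|x-x'\|,\qquad i=1,\dots,m .$$

Strong monotonicity is the special case $e=(x-x')/\|x-x'\|$. In particular, if $\kappa>0$, the components are jointly expansive with modulus $\kappa$.

**Definition 2.3** The function $\vartheta_\alpha$ has a *stable error bound* with constant $C_0>0$ if

$$C_0\,d(x,S(p))^2\le\vartheta^p_\alpha(x)\qquad\text{for all }x\in K\text{ and all tilts }p .$$

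We use the minimax theorem [17] in the following form. If $h_1,\dots,h_m$ are finite concave functions on $\mathbb R^n$, then

$$\sup_{y\in K}\min_i h_i(y)=\min_{\lambda\in\Delta}\sup_{y\in K}h_\lambda(y). \tag{5}$$

**Lemma 2.1** *A point $x\in K$ belongs to $S(p)$ if and only if $r^p(x)=0$. The set $\{(p,x):x\in S(p)\}$ is closed.*

*Proof* Put $h_i(y)=-f_i(x,y)+\langle p_i,y-x\rangle$. Then $x\in S(p)$ means that $\min_ih_i(y)\le0$ for all $y\in K$. By (5) and (3), this holds exactly when $p_\lambda\in T_\lambda(x)$ for some $\lambda$. Closedness follows because, by (H2), $\min_ih_i(y)$ is lower semicontinuous in $(p,x)$ for each fixed $y$. □

The next lemma is Minty's parametrization [18] in the present setting.

**Lemma 2.2** *Let $\lambda\in\Delta$ and $c>-\kappa$. For every $w\in\mathbb R^n$ there is a unique $J(w)\in K$ such that*

$$G(w):=w-cJ(w)\in T_\lambda(J(w)).$$

*The maps $J$ and $G$ are Lipschitz, and $w\mapsto(J(w),G(w))$ is a bijection from $\mathbb R^n$ onto the graph of $T_\lambda$.*

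*Proof* Put $h(z,y)=f_\lambda(z,y)+\langle cz-w,y-z\rangle$. Fix $y_0\in K$, a subgradient $\xi$ of $h(y_0,\cdot)$ at $y_0$, and a number $R>\|\xi\|/(c+\kappa)$. By Ky Fan's inequality [19], there is $z$ in $D=\{y\in K:\|y-y_0\|\le R\}$ with $h(z,\cdot)\ge0$ on $D$. By (H3),

$$0\le h(z,y_0)\le-h(y_0,z)-(c+\kappa)\|z-y_0\|^2\le\|\xi\|\|z-y_0\|-(c+\kappa)\|z-y_0\|^2 .$$

Hence $\|z-y_0\|<R$. So $z$ is a local minimizer of the convex function $h(z,\cdot)$ on $K$, and therefore a global one. By (3), $w-cz\in T_\lambda(z)$.

Inequality (4) gives uniqueness and $(c+\kappa)\|J(w)-J(w')\|\le\|w-w'\|$. The inverse of the parametrization is $(z,u)\mapsto u+cz$. □

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$. The *direction space* of a convex set $\Gamma$ is the span of $\Gamma-\Gamma$. A determinant on the zero space equals 1. The following known results are needed only for Theorem 3.4.

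**Lemma 2.3**

(i) (Robinson [20]) *Let $Q\subseteq\mathbb R^n$ be a nonempty polyhedron and $M$ an $n\times n$ matrix. Suppose that the determinants of $P_VM|_V$, where $V$ runs over the direction spaces of the nonempty faces of $Q$, are nonzero and have the same sign. Then $(M+N_Q)^{-1}$ is single-valued and continuous on $\mathbb R^n$.*

(ii) (John [21]) *Let $G:\mathbb R^n\to\mathbb R^n$ be a local homeomorphism. If*

$$\inf_{w}\ \liminf_{w'\to w}\frac{\|G(w')-G(w)\|}{\|w'-w\|}>0,$$

*then $G$ is a homeomorphism of $\mathbb R^n$ onto itself.*

(iii) (Bott and Milnor [22], Kervaire [23]) *If $k\ge1$ and there is a bilinear map $\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ without zero divisors, then $k\in\{1,2,4,8\}$.*

## 3 Main results

For $\sigma>0$ with $\sigma\ge\kappa$, define

$$C:=\max_{0\le t\le1}\{\sigma t-(\sigma-\kappa+a)t^2\}=
\begin{cases}\kappa-a,&\sigma\le2(\kappa-a),\\[1mm] \dfrac{\sigma^2}{4(\sigma-\kappa+a)},&\sigma>2(\kappa-a).\end{cases} \tag{6}$$

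This number is positive for every $\alpha>0$. We first compare the gap function with the residual. No Lipschitz continuity is needed.

**Theorem 3.1** *Assume (H1)–(H3). Let $\alpha>0$ and let $p$ be a tilt.*

(i) *The function $\vartheta^p_\alpha$ is a gap function of the tilted problem, and $\vartheta^p_\alpha(x)\le r^p(x)^2/(4\alpha\beta)$ on $K$.*

(ii) *Suppose that $\sigma>0$, $\sigma\ge\kappa$ and $\sigma\,d(z,S(p))\le r^p(z)$ for all $z\in K$. Then $C\,d(x,S(p))^2\le\vartheta^p_\alpha(x)$ for all $x\in K$.*

*Proof* We may take $p=0$, and we write $r=r^0$ and $S=S(0)$. Fix $x\in K$. By (5), there is $\lambda\in\Delta$ with

$$\vartheta_\alpha(x)\ge\sup_{y\in K}\{-f_\lambda(x,y)-a\|x-y\|^2\}.$$

Let $c\ge0$ satisfy $c+\kappa>a$. Lemma 2.2 with $w=cx$ gives $z\in K$ such that $c(x-z)\in T_\lambda(z)$. By (3), $f_\lambda(z,x)\ge c\|x-z\|^2$. By (H3), it follows that $-f_\lambda(x,z)\ge(c+\kappa)\|x-z\|^2$. Consequently

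$$r(z)\le c\|x-z\|,\qquad (c+\kappa-a)\|x-z\|^2\le\vartheta_\alpha(x). \tag{7}$$

(i) Taking $y=x$ in (2) shows that $\vartheta_\alpha(x)\ge0$. For $\mu\in\Delta$, $u\in T_\mu(x)$ and $y\in K$, we have

$$\min_i(-f_i(x,y))-\alpha\varphi(x,y)\le\|u\|\|x-y\|-\alpha\beta\|x-y\|^2\le\frac{\|u\|^2}{4\alpha\beta}.$$

This proves the upper estimate, so $\vartheta_\alpha$ vanishes on $S$. Conversely, if $\vartheta_\alpha(x)=0$, then (7) gives $z=x$ and $r(x)=0$.

(ii) Let $t\in(0,1]$ attain the maximum in (6), and put $c=\sigma(1-t)/t\ge0$. Then

$$1+c/\sigma=1/t,\qquad (c+\kappa-a)t^2=C>0,$$

so (7) applies. Its first inequality gives

$$d(x,S)\le\|x-z\|+r(z)/\sigma\le\|x-z\|/t .$$

Its second inequality then gives $\vartheta_\alpha(x)\ge C\,d(x,S)^2$. □

It is convenient to name the uniform residual bound:

$$\sigma\,d(x,S(p))\le r^p(x)\qquad\text{for all }x\in K\text{ and all tilts }p. \tag{R$_\sigma$}$$

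By Theorem 3.1, a stable error bound with constant $C_0$ implies $(\mathrm R_\sigma)$ with $\sigma=2\sqrt{\alpha\beta C_0}$. Conversely, $(\mathrm R_\sigma)$ implies a stable error bound for every $\alpha$, because $\kappa$ can always be lowered in (H3).

We now state the error bound for (GMVE). The condition $\sigma\ge\kappa$ is no restriction, by the comment after Definition 2.2.

**Theorem 3.2** *Assume (H1)–(H3), and let the components be jointly expansive with modulus $\sigma\ge\kappa$. Then, for every $\alpha>0$ and every tilt $p$, the set $S(p)$ is nonempty and*

$$d(x,S(p))\le\frac1{\sqrt C}\sqrt{\vartheta^p_\alpha(x)},\qquad\forall x\in K, \tag{8}$$

*where $C$ is given by (6). For no values of $\sigma,\kappa,\alpha,\beta,\gamma$ can $C$ be replaced by a larger number valid for all such problems.*

*Proof* Fix $\lambda\in\Delta$ and $c>\max\{0,-\kappa\}$, and take $J,G$ from Lemma 2.2. Since $T_\lambda$ is expansive,

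$$\|w-w'\|\le\|G(w)-G(w')\|+c\|J(w)-J(w')\|\le(1+c/\sigma)\|G(w)-G(w')\| .$$

Thus the continuous map $G$ is injective and has closed range. Its range is open by invariance of domain. Hence $G$, and therefore $T_\lambda$, is onto.

Given $x$ and $p$, choose $\lambda$ and $u\in T_\lambda(x)$ with $\|u-p_\lambda\|=r^p(x)$. Choose $x_\lambda$ with $p_\lambda\in T_\lambda(x_\lambda)$. Then $x_\lambda\in S(p)$ and $\sigma\|x-x_\lambda\|\le r^p(x)$. This proves $(\mathrm R_\sigma)$, and (8) follows from Theorem 3.1(ii).

To prove optimality, take $n=1$, $K=[0,\infty)$, $\varphi(x,y)=(\gamma-\beta)(x-y)^2$ and $\delta>0$. Write $s_+=\max\{s,0\}$ and $\eta(x)=(1-2|x-1|/\delta)_+$. For all $i$, put

$$A_i(x)=\sigma x,\qquad g_i=0,\qquad F_i(x,y)=(\sigma-\kappa)\,\eta(x)\,(|y-x|-\delta)_+^2 .$$

Assumptions (H1) and (H2) hold. If $|x-y|>\delta$, then $\eta(x)+\eta(y)\le1$. Hence $F_i(x,y)+F_i(y,x)\le(\sigma-\kappa)(x-y)^2$ for all $x,y$, which gives (H3). Moreover $T_\lambda(x)=\sigma x+N_K(x)$ is expansive with modulus $\sigma$, and $S_{GMVE}=\{0\}$. At $x=1$ the distance to $S_{GMVE}$ is 1, while

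$$\vartheta_\alpha(1)=\max_{0\le t\le1}\{\sigma t-(\sigma-\kappa)(t-\delta)_+^2-at^2\}\longrightarrow C\qquad(\delta\to0).\quad □$$

**Example 3.1** Identify $K=\mathbb R^2$ with $\mathbb C$, and consider (VVI) with $A_1(x)=x-1$ and $A_2(x)=\mathrm i x$. The operator $A_2$ is skew, so it is monotone but not strongly monotone. The component problems have the different solutions $1$ and $0$. The set

$$S_{GMVE}=\Big\{\frac{\lambda_1}{\lambda_1+\mathrm i\lambda_2}:\lambda\in\Delta\Big\}$$

is a semicircle. Since $|\lambda_1+\mathrm i\lambda_2|\ge1/\sqrt2$, Theorem 3.2 applies with $\kappa=0$ and $\sigma=1/\sqrt2$. It gives $d(x,S_{GMVE})^2\le(4\sqrt2+8a)\,\vartheta_\alpha(x)$.

We turn to the converse. The first lemma tilts the problem into the situation of [10], where the components have a common solution.

**Lemma 3.1** *If $(\mathrm R_\sigma)$ holds and every $T_\lambda$ is injective, then the components are jointly expansive with modulus $\sigma$.*

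*Proof* Let $u\in T_\lambda(x)$ and $u'\in T_\lambda(x')$. Write $u'=p_\lambda$ with $p_i\in T_i(x')$ for all $i$. Then $p_\mu\in T_\mu(x')$ for every $\mu\in\Delta$. Injectivity and Lemma 2.1 give $S(p)=\{x'\}$. Therefore $\sigma\|x-x'\|\le r^p(x)\le\|u-u'\|$. □

The second lemma is an instance of the Lyusternik–Graves iteration (see [15]; compare [14]).

**Lemma 3.2** *Suppose that $(\mathrm R_\sigma)$ holds and $0\le s<\sigma$. Then the problem with $A_i+s\,\mathrm{Id}$ in place of $A_i$ satisfies $(\mathrm R_{\sigma-s})$.*

*Proof* Write $p-sx$ for the tilt $(p_i-sx)_i$. For the tilt $p$, the new problem has residual $r^{p-sx}(x)$ at $x$. Its solutions are the points $x$ with $x\in S(p-sx)$.

Starting from $x_0\in K$, let $x_{j+1}$ be a point of $S(p-sx_j)$ nearest to $x_j$. Then $\sigma\|x_{j+1}-x_j\|\le r^{p-sx_j}(x_j)$. For $j\ge1$ we have $r^{p-sx_{j-1}}(x_j)=0$, and so

$$r^{p-sx_j}(x_j)\le s\|x_j-x_{j-1}\| .$$

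Hence $(x_j)$ converges to a point $\bar x$ with $(\sigma-s)\|\bar x-x_0\|\le r^{p-sx_0}(x_0)$. By Lemma 2.1, $\bar x\in S(p-s\bar x)$. □

**Theorem 3.3** *Assume (H1)–(H3). Suppose that $\vartheta_\alpha$ has a stable error bound with constant $C_0$, and put $\sigma=2\sqrt{\alpha\beta C_0}$. If $\kappa>-\sigma$, then the components are jointly expansive with modulus $\sigma$.*

*In particular, for monotone components the following are equivalent:*

(a) *$\vartheta_\alpha$ has a stable error bound for some $\alpha>0$;*

(b) *$\vartheta_\alpha$ has a stable error bound for every $\alpha>0$;*

(c) *the components are jointly expansive.*

*Proof* Property $(\mathrm R_\sigma)$ holds by Theorem 3.1(i). Let $\Sigma$ be the set of $s\in[0,\sigma)$ such that $T_\lambda+s\,\mathrm{Id}$ is injective for every $\lambda$. Choose $s_0\in[0,\sigma)$ with $s_0>-\kappa$. By (4), $s_0\in\Sigma$.

Let $s\in\Sigma$ with $s\le s_0$. By Lemmas 3.2 and 3.1, all the maps $T_\lambda+s\,\mathrm{Id}$ are expansive with modulus $\sigma-s\ge\sigma-s_0$. Subtracting a multiple of the identity smaller than this modulus preserves injectivity. Hence every $s'\in[0,s]$ with $s-s'<\sigma-s_0$ belongs to $\Sigma$.

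After finitely many such steps we obtain $0\in\Sigma$, and Lemma 3.1 proves the first assertion. The equivalences follow from it and Theorem 3.2. □

For smooth data on a polyhedron, the restriction on $\kappa$ can be removed, apart from four exceptional dimensions. We say that the components are *smooth* if $T_i=B_i+N_K$ with continuously differentiable maps $B_i:\mathbb R^n\to\mathbb R^n$. This is the case if $A_i$ is $C^1$ and $F_i,g_i$ are $C^2$.

**Theorem 3.4** *Assume (H1)–(H3), with an arbitrary $\kappa\in\mathbb R$. Let $K$ be a polyhedron of dimension $k$, let the components be smooth, and let $\alpha>0$.*

(i) *Exclude the case in which $K$ is an affine subspace, $k\in\{1,2,4,8\}$ and $m>k$. Then $\vartheta_\alpha$ has a stable error bound if and only if the components are jointly expansive.*

(ii) *Let $K$ be an affine subspace with $k\ge1$. Then $\vartheta_\alpha$ has a stable error bound if and only if the maps $T_\lambda$ for which $\lambda$ has at most $k$ nonzero entries are expansive with a common modulus.*

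*Proof* We use the following consequence of Carathéodory's theorem.

(∗) If the convex hull of finitely many vectors in an $\ell$-dimensional Euclidean space does not contain $0$, then its point nearest to $0$ is a convex combination of at most $\ell$ of them.

Indeed, that point is a convex combination of the vectors lying in a supporting hyperplane.

Sufficiency in (i) is Theorem 3.2. For sufficiency in (ii), let $V$ be the direction space of $K$. Then $r^p(x)$ is the distance from $0$ to the convex hull of the vectors $P_V(B_i(x)-p_i)$. If it is positive, then by (∗) it is attained at a weight with at most $k$ nonzero entries. The proof of Theorem 3.2 uses only this weight, so it gives $(\mathrm R_\sigma)$, where $\sigma$ is the common modulus.

For necessity, we know that $(\mathrm R_\sigma)$ holds for some $\sigma>0$. For a nonempty face $\Gamma$ of $K$ with direction space $V$, and for $x\in\Gamma$, put

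$$M^\Gamma_i(x):=P_VB_i'(x)|_V .$$

*Step 1: a linearized test.* Let $x\in\Gamma$ and $N=N_\Gamma(x)\cap V$. Suppose that $v_1,\dots,v_m\in V$, a weight $\lambda\in\Delta$ and a unit vector $e\in V$ satisfy:

- $v_\lambda=0$, and $\lambda$ is the only $\mu\in\Delta$ with $-v_\mu\in N$;
- $\langle e,v_i\rangle\ge0$ for all $i$, and $\langle e,\xi\rangle\ge0$ for all $\xi\in N$.

We claim that there is a vector $h$ in the tangent cone of $\Gamma$ at $x$ such that

$$\|h\|\le1/\sigma,\qquad\langle e,M^\Gamma_\lambda(x)h\rangle\le-1. \tag{9}$$

Choose $\nu$ so that $\Gamma$ is the set of maximizers of $\langle\nu,\cdot\rangle$ on $K$. Then $\nu\in N_K(x)\cap V^\perp$. For $\varepsilon>0$, take the tilt

$$p_i=B_i(x)+\nu-v_i-\varepsilon e .$$

We have $r^p(x)\le\varepsilon$. By $(\mathrm R_\sigma)$, there are $x_\varepsilon\in K$, $\mu=\mu(\varepsilon)\in\Delta$ and $\nu_\varepsilon\in N_K(x_\varepsilon)$ with $\|x_\varepsilon-x\|\le\varepsilon/\sigma$ and

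$$B_\mu(x_\varepsilon)-B_\mu(x)+v_\mu+\varepsilon e+\nu_\varepsilon-\nu=0. \tag{10}$$

A polyhedron has finitely many normal cones. So we may pass to a sequence $\varepsilon\to0$ along which $\mu\to\bar\mu$, $(x_\varepsilon-x)/\varepsilon\to h$, and $N_K(x_\varepsilon)$ equals a fixed cone $N'$. Then $N'\subseteq N_K(x)$, and hence $P_VN'\subseteq N$.

By (10), $\nu_\varepsilon\to\nu-v_{\bar\mu}\in N'$. Projecting onto $V$ gives $-v_{\bar\mu}\in N$, so $\bar\mu=\lambda$ and $\nu\in N'=N_K(x_\varepsilon)$. Thus $x_\varepsilon\in\Gamma$, and $h$ is tangent to $\Gamma$.

The inner product of (10) with $e$ gives $\langle e,B_\mu(x_\varepsilon)-B_\mu(x)\rangle\le-\varepsilon$. Dividing by $\varepsilon$ and passing to the limit proves (9).

*Step 2: weights with small support.* Let $\ell=\dim\Gamma\ge1$, and let $\lambda$ have at most $\ell$ nonzero entries. We show that

$$\|M^\Gamma_\lambda(x)h\|\ge\sigma\|h\|\qquad\text{for all }x\in\Gamma,\ h\in V. \tag{11}$$

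By continuity, we may take $x$ in the relative interior of $\Gamma$, so that $N=\{0\}$. Let $e\in V$ be a unit vector. For the indices with $\lambda_i>0$, choose affinely independent points $v_i$ in the $(\ell-1)$-dimensional space $V\cap e^\perp$, translated so that $\sum_{\lambda_i>0}\lambda_iv_i=0$. For the other indices, put $v_i=e$.

Then $v_\mu=0$ only for $\mu=\lambda$, so Step 1 applies. It gives $\|M^\Gamma_\lambda(x)^{\top}e\|\ge\sigma$. Since $e$ is arbitrary and a square matrix has the same singular values as its transpose, (11) follows.

*Step 3: orientation.* By (11), $\det M_i^\Gamma$ is nonzero and has constant sign on each face $\Gamma$. We show that this sign is the same for $\Gamma$ and for any facet $\Gamma_0$ of $\Gamma$.

Take $x$ in the relative interior of $\Gamma_0$. Then $N=\mathbb R_+\xi$, where $\xi\in V$ is the outer unit normal of $\Gamma_0$. Put $M=M_i^\Gamma(x)$ and $e'=(M^{\top})^{-1}\xi$. By Cramer's rule,

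$$\langle e',\xi\rangle=\frac{\det M_i^{\Gamma_0}(x)}{\det M}.$$

Suppose that this number is negative. Apply Step 1 with $e=-e'/\|e'\|$, with $\lambda$ the $i$th vertex of $\Delta$, and with $v_i=0$ and $v_j=\xi$ for $j\ne i$. We obtain $h$ with $\langle\xi,h\rangle\le0$ and $\langle e,Mh\rangle\le-1$. But $\langle e,Mh\rangle=-\langle\xi,h\rangle/\|e'\|\ge0$, a contradiction.

*Step 4: singular faces.* Call a face $\Gamma$ of dimension $\ell\ge1$ *singular* if $M_\lambda^\Gamma(x)$ is singular for some $x\in\Gamma$ and $\lambda\in\Delta$. We show that a singular face can exist only in the case excluded in (i).

Let $\Gamma$ be singular. By (11), for $h\ne0$ the origin is never in the convex hull of $\ell$ or fewer of the vectors $M_i^\Gamma(x)h$. By Carathéodory's theorem, there is a set $I$ of $\ell+1$ indices such that

$$\Omega:=\big\{(x,h)\in\Gamma\times(V\setminus\{0\}):0\in\operatorname{conv}\{M_i^\Gamma(x)h:i\in I\}\big\}$$

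is nonempty. At every point of $\Omega$, this convex hull must be an $\ell$-simplex with $0$ in its interior relative to $V$. So $\Omega$ is both open and closed in $\Gamma\times(V\setminus\{0\})$. It is also invariant under $h\mapsto-h$. Therefore

$$\Omega=\Gamma\times(V\setminus\{0\}).$$

The barycentric coordinates $\lambda(x,h)$ of the origin are supported on $I$, continuous, and even in $h$.

Suppose that $\Gamma$ is a facet of another face $\Gamma_1$, and fix $x\in\Gamma$.

- If $\ell=1$, the two scalars $M_i^\Gamma(x)$, $i\in I$, have opposite signs. By Step 3, so do the two determinants $\det M_i^{\Gamma_1}(x)$. Some convex combination of these two matrices is then singular. This contradicts (11) for the two-dimensional face $\Gamma_1$.
- If $\ell\ge2$, let $\xi$ be a unit normal of $V$ in the direction space of $\Gamma_1$. The function $h\mapsto\langle\xi,M^{\Gamma_1}_{\lambda(x,h)}(x)h\rangle$ is continuous and odd on the unit sphere of $V$, which is connected. It therefore vanishes at some $h$. The component of $M^{\Gamma_1}_{\lambda(x,h)}(x)h$ in $V$ is also zero. Since $|I|=\dim\Gamma_1$, this again contradicts (11).

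Every proper nonempty face is a facet of some face. Hence $\Gamma=K$, and no other face is singular.

Suppose that $K$ has a facet $\Gamma_0$. If $k=1$, Step 3 makes all the scalars $M_i^K(x)$ positive, so $K$ is not singular. If $k\ge2$, take $x\in\Gamma_0$ and $h\ne0$ in the direction space of $\Gamma_0$. Then $M^K_{\lambda(x,h)}(x)h=0$, so $\Gamma_0$ is singular. Both cases are impossible. Thus $K$ has no facet and is an affine subspace. Also $m\ge|I|=k+1$.

Finally, fix $x\in K$ and distinct indices $i_1,\dots,i_k\in I$. Any $k$ vertices of a $k$-simplex with $0$ in its interior are linearly independent. Hence the bilinear map

$$\mathbb R^k\times V\to V,\qquad(t,h)\mapsto\sum_{j=1}^kt_jM^K_{i_j}(x)h$$

has no zero divisors. By Lemma 2.3(iii), $k\in\{1,2,4,8\}$.

*Step 5: from derivatives to expansiveness.* In case (i), no face is singular. By (∗), inequality (11) then extends to every $\lambda\in\Delta$. By continuity and Step 3, all the determinants $\det M_\lambda^\Gamma(x)$ have the same sign. In this case let $\lambda\in\Delta$ be arbitrary. In case (ii), $K$ is the only nonempty face, and we let $\lambda$ have at most $k$ nonzero entries. In both cases we show that $T_\lambda$ is expansive with modulus $\sigma/2$.

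Fix $\bar x\in K$, and let $Q$ be the tangent cone of $K$ at $\bar x$, translated to $\bar x$. The sets $Q$ and $K$ coincide near $\bar x$. The faces of $Q$ have the same direction spaces as the faces of $K$ containing $\bar x$. By Lemma 2.3(i), the map

$$L(x)=B_\lambda(\bar x)+B_\lambda'(\bar x)(x-\bar x)+N_Q(x)$$

has a continuous single-valued inverse on $\mathbb R^n$. This inverse is piecewise affine, with linear parts $M_\lambda^\Gamma(\bar x)^{-1}P_V$. By (11), it is Lipschitz with constant $1/\sigma$.

Near $\bar x$, the difference between $B_\lambda$ and its linearization is Lipschitz with constant $\sigma/2$. It follows that

$$\|x-x'\|\le(2/\sigma)\|u-u'\|\qquad\text{for }x,x'\text{ near }\bar x,\ u\in T_\lambda(x),\ u'\in T_\lambda(x'). \tag{12}$$

Take $c>\max\{0,-\kappa\}$ and $J,G$ from Lemma 2.2. By (12), every point of $\mathbb R^n$ has a neighborhood on which

$$\|w-w'\|\le(1+2c/\sigma)\|G(w)-G(w')\| .$$

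By invariance of domain, $G$ is a local homeomorphism. By Lemma 2.3(ii), it is a global one. Hence $T_\lambda^{-1}=J\circ G^{-1}$ is single-valued and continuous on $\mathbb R^n$. By (12), it is locally Lipschitz with constant $2/\sigma$, and therefore globally Lipschitz with that constant. □

Each exception in Theorem 3.4(i) occurs.

**Example 3.2** Let $k\in\{1,2,4,8\}$. Identify $K=\mathbb R^k$ with the reals, the complex numbers, the quaternions or the octonions, so that $\|\omega x\|=\|\omega\|\|x\|$. Let $\omega_1,\dots,\omega_{k+1}$ be unit vectors forming a regular simplex centered at $0$. If $m>k+1$, put $\omega_i=\omega_1$ for the remaining indices. Consider (VVI) with $A_i(x)=\omega_ix$. Assumptions (H1)–(H3) hold with $\kappa=-1$.

If $\lambda$ has at most $k$ nonzero entries, it omits some vertex $\omega_j$. Then $\langle\omega_\lambda,\omega_j\rangle=-1/k$, so $T_\lambda$ is expansive with modulus $1/k$. By Theorem 3.4(ii), a stable error bound holds. However, $T_\lambda=0$ when $\lambda$ gives equal weight to the $k+1$ vertices. So the components are not jointly expansive.

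For $k=1$ and $\varphi(x,y)=\beta(x-y)^2$, property $(\mathrm R_1)$ holds, and (5) gives $\vartheta^p_\alpha=(r^p)^2/(4\alpha\beta)$. Thus $C_0=1/(4\alpha\beta)$ is admissible and $\kappa=-2\sqrt{\alpha\beta C_0}$. The strict inequality in Theorem 3.3 therefore cannot be relaxed.

We now specialize the results, beginning with the setting of [10].

**Corollary 3.1** *Let each $A_i$ be continuous and strongly monotone on $K$ with modulus $\kappa>0$, and let each $g_i$ be convex. Let each $F_i$ be upper semicontinuous in the first variable and convex in the second, with $F_i(x,x)=0$ and $F_i(x,y)+F_i(y,x)\le0$ on $K$. Then $S_{GMVE}\ne\emptyset$ and, for all $\alpha>0$ and $x\in K$,*

$$d(x,S_{GMVE})\le\begin{cases}\sqrt{\vartheta_\alpha(x)/(\kappa-a)},&a\le\kappa/2,\\[1mm] (2\sqrt a/\kappa)\sqrt{\vartheta_\alpha(x)},&a>\kappa/2.\end{cases}$$

*Proof* Apply Theorem 3.2 with $\sigma=\kappa$. □

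Recall that a square matrix $M$ is a *P-matrix* if its principal minors are positive. This is equivalent to $\max_jh_j(Mh)_j>0$ for all $h\ne0$. It is also equivalent to unique solvability of the linear complementarity problem with matrix $M$ for every constant vector [24, Section 3.3]. Error bounds for a single such problem go back to Mathias and Pang [25].

**Corollary 3.2** *Consider (GVVI), where $K$ is a product of closed intervals, $A_i(x)=M_ix+q_i$, and each $g_i$ is a sum of convex functions of one coordinate. If every $M_\lambda$, $\lambda\in\Delta$, is a P-matrix, then (8) holds with*

$$\sigma=\min_{\lambda\in\Delta,\ \|h\|=1}\ \max_jh_j(M_\lambda h)_j,\qquad \kappa=\min\Big\{\sigma,\ \min_{i,\ \|h\|=1}\langle M_ih,h\rangle\Big\}.$$

*Proof* Assumptions (H1)–(H3) hold, and $\sigma>0$ by compactness. Let $u\in T_\lambda(x)$, $u'\in T_\lambda(x')$ and $h=x-x'$. The map $\partial g_\lambda+N_K$ is a product of monotone maps of one variable. Hence $h_j(u-u')_j\ge h_j(M_\lambda h)_j$ for every $j$. Maximizing over $j$ gives $\|h\|\|u-u'\|\ge\sigma\|h\|^2$, and Theorem 3.2 applies. □

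For example, the $M_i$ may be arbitrary upper triangular matrices with positive diagonals. Such matrices need not be monotone.

**Corollary 3.3** *For (VVI) with $K=\mathbb R^n_+$ and $A_i(x)=M_ix+q_i$, the function $\vartheta_\alpha$ has a stable error bound if and only if every convex combination of $M_1,\dots,M_m$ is a P-matrix.*

*Proof* Sufficiency is Corollary 3.2. Conversely, Theorem 3.4(i) gives joint expansiveness. Then each $T_\lambda$ is injective, and it is onto by the proof of Theorem 3.2. So every linear complementarity problem with matrix $M_\lambda$ has exactly one solution. □

**Remark 3.1** (i) Conditions (A2) and (A3) of [10] imply that $F_i(x,x)=0$ and $F_i(x,y)+F_i(y,x)\le0$. Corollary 3.1 removes the common solution and the restriction on $\alpha$. For $\kappa/2<a<\kappa$ it also improves the constant of [10]. This special case is close in method to [12]. The main new content of the paper is the passage beyond strong monotonicity and the converse theorems.

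(ii) If the components of Corollary 3.1 do have a common solution $x_0$, its estimate needs no continuity. Indeed, $y=x+t(x_0-x)$ with $t\in[0,1]$ satisfies $-f_i(x,y)\ge t\kappa\|x-x_0\|^2$ for every $i$, and one optimizes over $t$, as is familiar from the scalar theory [4]. Without a common solution, continuity cannot simply be omitted. On $K=\mathbb R$, the strongly monotone operator equal to $x+1$ for $x\ge0$ and to $x-1$ for $x<0$ has no zero.

(iii) Smoothness cannot be omitted from Theorem 3.4. Take (VVI) with $m=1$, $K=\mathbb C$ and the Lipschitz operator $A_1(\rho\,\mathrm e^{\mathrm i\theta})=\rho\,\mathrm e^{2\mathrm i\theta}$. Halving the angle between two vectors does not increase their distance, so $(\mathrm R_1)$ holds. Yet $A_1(x)=A_1(-x)$.

(iv) Theorems 3.3 and 3.4 concern bounds that are uniform over all tilts. A single problem can have an error bound without being jointly expansive. By Theorem 3.1, it has one exactly when $d(x,S_{GMVE})$ is bounded on $K$ by a constant multiple of $r^0(x)$.

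We have not determined whether Theorem 3.4(i) extends to smooth nonmonotone components on nonpolyhedral closed convex sets, beyond the range $\kappa>-\sigma$ covered by Theorem 3.3.
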